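\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\calI}{{\cal I}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Pe}{P_{\rm e}}
\newcommand{\Pem}{P_{{\rm e}|m}}
\newcommand{\Ed}{E_{\rm d}}
\newcommand{\Ep}{E_{\rm p}}
\newcommand{\bc}{\beta_{\rm c}}
\newcommand{\hm}{\hat{m}}

\begin{document}
\title{The Critical Decoding Temperature of an Arbitrary Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized likelihood decoder draws a message with probability proportional to the $\beta$--th power of its likelihood. For random codes, it is known to attain the maximum likelihood (ML) error exponent at certain values of $\beta$ below 1. We ask what happens for an arbitrary code, over a discrete memoryless channel with positive transition probabilities and distinct rows. Every sequence of codes whose maximal ML error probability has exponent at least $E>0$ is shown to have a critical value of $\beta$ in the interval $[\frac12,\bar\beta(E)]$, where $\bar\beta(E)<1$ is given by a single--letter formula. The upper end is attained, and so is the lower end as long as $E$ does not exceed the largest Bhattacharyya distance. For $\beta>\bar\beta(E)$, the decoder is within a constant factor of ML. For $\beta<\frac12$, and for every code, another decoder improves on it by a fixed power of the error probability, message by message. For the binary symmetric channel, we find the best such power, and we show that all codes of a given rate below capacity whose maximal error probability meets the random coding bound have the same critical temperature, even at rates where the reliability function is unknown.
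\end{abstract}

\section{Introduction}

The generalized likelihood decoder (GLD) with inverse temperature $\beta$ selects a message at random, with probability proportional to the $\beta$--th power of its likelihood \cite{gld}. It has its roots in finite--temperature decoding \cite{Rujan} and in the ordinary likelihood decoder \cite{YAG}, \cite{SMF}, which is the case $\beta=1$. Liu, Cuff and Verd\'u \cite{LCV} (see also \cite{BHKRS}) showed that for {\it every} code, the likelihood decoder errs at most twice as often as the maximum likelihood (ML) decoder. This covers all $\beta\ge1$.

At the end of the discussion of his Lagrange--dual bound to the error exponent of the typical random code, Merhav \cite{dual} points out that random codes tolerate hotter decoders. With the parameter choices made there, the bound stops improving at
\begin{equation}\label{beta0}
\beta_0=\begin{cases}\frac12 & \text{below the critical rate,}\\[2pt]
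\frac{1}{1+\varrho} & \text{above the critical rate,}\end{cases}
\end{equation}
where $-\varrho$ is the slope of the random coding exponent. In a similar vein, Miyamoto, Combes and Yang \cite{MCY} showed that on additive channels, a suitable rate--dependent tilt preserves the random coding exponent. These are statements about random ensembles. Converse results for arbitrary codes were obtained by Molina and Guill\'en i F\`abregas \cite{MG}, who characterized the capacity under stochastic decoding, with single--letter formulas for binary--input/binary--output and $K$--ary symmetric channels. They concern rates, and not the loss in reliability of a given code.

This leaves a natural question: is (\ref{beta0}) a property of random codes, or of the channel? A carefully designed code might tolerate a much hotter decoder, and an awkward one might need $\beta=1$, however reliable it is. We show that neither can happen, provided that the transition probabilities are positive, the rows of the channel are distinct, and reliability is measured by the maximal error probability. Specifically:
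\begin{enumerate}
\item No code tolerates $\beta<\frac12$. There, the GLD loses a fixed power of the error probability, at every block length and for every message.
\item Every code whose maximal error probability is at most $e^{-nE}$ tolerates all $\beta>\bar\beta(E)$, with a loss of only a constant factor. The threshold $\bar\beta(E)<1$ has a single--letter formula, and it cannot be lowered.
\item On the binary symmetric channel (BSC), (\ref{beta0}) is the exact critical value of every code whose maximal error probability meets the random coding bound.
\end{enumerate}
The second item extends the constant--factor guarantee of \cite{LCV} below $\beta=1$, as far as it can be extended.

The proofs use no information about the structure of the code. Instead, they examine what happens when one output symbol varies and all the others are frozen. The tools are classical: tensorization of entropy \cite{BLM}, a monotonicity argument in the spirit of the Harris inequality, and a differential inequality of the kind used for threshold effects of codes \cite{TZ}. The sharpness proof uses the fact that good codes have nearly i.i.d.\ outputs \cite{SV}.

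Section \ref{nab} contains notation and background. The results are stated and discussed in Section \ref{mrd}, and proved in Section \ref{proofs}.

\section{Notation and Background}\label{nab}

\subsection{Notation}

Vectors of length $n$ are written in bold face, and logarithms are natural. For an input distribution $P$ and channels $V$ and $W$, we write $PV$ for the output distribution, $I(P,V)$ for the mutual information, and $D(V\|W|P)$ for the conditional divergence. The binary entropy and divergence are $H_2(\cdot)$ and $D_2(\cdot\|\cdot)$, the Hamming distance is $d_{\rm H}$, and $\calI\{\cdot\}$ is the indicator function. The {\it exponent} of a positive sequence $\{p_n\}$ is $\liminf_n-\frac1n\ln p_n$.

A {\it line in direction $i$} is a set of $|\calY|$ output vectors that agree in all coordinates except the $i$--th. For $f\ge0$, let $\Ent(f)=\bE\{f\ln f\}-\bE\{f\}\ln\bE\{f\}$. This functional is convex and homogeneous, hence subadditive, and it vanishes on constants. Under a product measure, it tensorizes \cite[Chap.~4]{BLM}:
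\begin{equation}\label{tensor}
\Ent(f)\le\sum_{i=1}^n\bE\{\Ent_i(f)\},
\end{equation}
where $\Ent_i$ is computed along a line in direction $i$.

\subsection{Background}

Throughout, $W$ is a discrete memoryless channel with finite alphabets $\calX$ and $\calY$, $|\calX|\ge2$. We assume that {\it its rows are distinct} and that
\[
\omega=\min_{x,y}W(y|x)>0 .
\]
Let $L=\ln(1/\omega)$ and $\lambda(x,x',y)=\ln[W(y|x')/W(y|x)]$, so that $|\lambda|\le L$.

Consider a code $\{\bx_1,\ldots,\bx_M\}$, $M\ge2$. Let $W_m(\by)=\prod_iW(y_i|x_{mi})$, and let $\bE_m$ denote expectation under $W_m$. The ML decision, with any fixed rule for ties, is $\hm(\by)$. Its conditional, average and maximal error probabilities are $\Pem$, $\Pe$ and $P_{\max}$. The GLD selects $m$ with probability proportional to $W_m^\beta(\by)$, so its conditional error probability is
\[
\Pem^\beta=\bE_m\left\{\frac{S_m}{1+S_m}\right\},\qquad
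S_m(\by)=\sum_{m'\ne m}\left[\frac{W_{m'}(\by)}{W_m(\by)}\right]^\beta .
\]
The average, $\Pe^\beta$, is at least $\Pe$. It is non--increasing in $\beta$, because $\ln\sum_mW_m^s(\by)$ is convex in $s$. We define the {\it critical inverse temperature} of a sequence of codes as
\begin{equation}
\bc=\inf\left\{\beta>0:\ \limsup_{n\to\infty}\frac1n\ln\frac{\Pe^\beta}{\Pe}=0\right\}.
\end{equation}

Two single--letter functions will be needed. For $0<\beta\le1$, put $\rho=1/\beta-1$, and let $V_{P,\beta}$ minimize $D(V\|W|P)+\rho I(P,V)$. The minimizer is unique on the support of $P$, and it is characterized by the stationarity condition (see, e.g., \cite{Nak})
\begin{equation}\label{tilt}
V(y|x)=\frac{W^\beta(y|x)Q^{1-\beta}(y)}{c(x)},\qquad Q=PV,
\end{equation}
where $c(x)$ is a normalizing constant. We use (\ref{tilt}) off the support as well. The first function is
\begin{equation}
\Ed(\beta)=\max_PD(V_{P,\beta}\|W|P).
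\end{equation}
This is the largest value that a fixed--composition sphere--packing curve takes at slope $-\rho$. Comparing the minimizers at two values of $\rho$ shows that $\Ed$ is non--increasing. By (\ref{tilt}), with $\pi(x)\propto P(x)/c(x)$, the joint distributions $P\times V_{P,\beta}$ are exactly those of the form
\begin{equation}\label{mupi}
\mu_\pi(x,y)\propto\pi(x)W^\beta(y|x)\Big[\sum_{x'}\pi(x')W^\beta(y|x')\Big]^\rho ,
\end{equation}
where $\pi$ ranges over the distributions on $\calX$. Hence $\Ed$ is continuous, with $\Ed(1)=0$.

Next, for a distribution $T$ on $\calX^2$, let
\[
\psi_{xx'}(s)=\ln\sum_yW^{1-s}(y|x)W^s(y|x'),\qquad\psi_T(s)=\sum_{x,x'}T(x,x')\psi_{xx'}(s),
\]
and let $\Psi(T)=-\min_{0\le s\le1}\psi_T(s)$ be the Chernoff distance. Unless $T$ is supported on the diagonal, $\psi_T$ is strictly convex, with a minimizer $s(T)\in(0,1)$. The second function is
\begin{equation}
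\Ep(\beta)=\max\{\Psi(T):\ \psi_T'(\beta)\le0\}.
\end{equation}
It is non--increasing and upper semicontinuous. It vanishes once $\beta$ exceeds the minimizers of all $\psi_{xx'}$, $x\ne x'$. In particular, it vanishes for all $\beta>\frac12$ if the channel is pairwise reversible \cite{SGB}, that is, if all these minimizers equal $\frac12$. Finally, let
\begin{equation}
E^*(\beta)=\max\{\Ed(\beta),\Ep(\beta)\},\qquad
\bar\beta(E)=\inf\{\beta\in(\tfrac12,1):\ E^*(\beta)<E\}.
\end{equation}
Since $E^*(\beta)\to0$ as $\beta\to1$, we have $\bar\beta(E)<1$ for every $E>0$.

For the BSC with crossover probability $0<p<\frac12$, we write
\[
d(\beta)=-\ln\left[p^{\beta}(1-p)^{1-\beta}+p^{1-\beta}(1-p)^{\beta}\right],\qquad
p_\beta=\frac{p^\beta}{p^\beta+(1-p)^\beta}.
\]

\section{Main Results and Discussion}\label{mrd}

\subsection{Main Results}

The first two theorems are non--asymptotic.

\begin{theorem}\label{hot}
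For every $0<\beta<\frac12$, there is a constant $\kappa>1$, depending only on $W$ and $\beta$, with the following property. Every code, of any length, has a deterministic decoder whose error probability given $m$ is at most
\[
\left(2\Pem^\beta\right)^\kappa,\qquad m=1,\ldots,M .
\]
For the BSC, this holds for the ML decoder with $\kappa=d(\frac12)/d(\beta)$, and it holds for no larger $\kappa$, whatever the decoder.
\end{theorem}

\begin{theorem}\label{cold}
Let $\frac12<\beta<1$ and $E>E^*(\beta)$. There is a constant $K$, depending only on $W$, $\beta$ and $E$, such that every code, of any length $n$, with $P_{\max}\le e^{-nE}$ satisfies
\[
\Pe^\beta\le K\cdot\Pe .
\]
\end{theorem}

Together with matching constructions, they determine the extreme values of the critical temperature.

\begin{theorem}\label{range}
Let $E>0$, and consider the sequences of codes for which $P_{\max}$ has exponent at least $E$. Each of them satisfies
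\[
\tfrac12\le\bc\le\bar\beta(E)<1 .
\]
If there is any such sequence, then there is one with $\bc=\bar\beta(E)$. If $E\le\max_{x,x'}[-\psi_{xx'}(\frac12)]$, then there is also one with $\bc=\frac12$.
\end{theorem}

\begin{corollary}\label{bsc}
For the BSC, $E^*(\beta)=D_2(p_\beta\|p)$ for $\frac12<\beta<1$. Consider any sequence of codes whose rates tend to $R\in(0,\ln2-H_2(p))$, and for which the exponent of $P_{\max}$ is at least the random coding exponent $E_{\rm r}(R)$. If $R\le\ln2-H_2(p_{1/2})$, then $\bc=\frac12$. Otherwise, $\bc$ is the solution $\beta\in(\frac12,1)$ of $R=\ln2-H_2(p_\beta)$.
\end{corollary}

\subsection{Discussion}

The two terms of $E^*$ correspond to the two ways in which a hot decoder can fail at an output where ML succeeds. It may be distracted by a single competitor, and this is governed by $\Ep$. Or it may be distracted by a diffuse crowd of competitors, each of which is negligible by itself, and this is governed by $\Ed$. Conditioned on all output symbols but one, any such crowd looks like the random ensemble (\ref{mupi}), whatever the code. This is why the threshold is single--letter. For pairwise reversible channels, only $\Ed$ matters, and random constant--composition codes are the most fragile codes of a given reliability.

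For the BSC, the values in Corollary \ref{bsc} are precisely those of (\ref{beta0}). Above the critical rate, $\bc$ is also the boundary between the glassy and the paramagnetic phases of the random code ensemble \cite{rem}. The corollary applies, in particular, to codes whose maximal error probability achieves the reliability function. So, at low rates, the critical temperature of the best codes is known, although their exponent is not. As a numerical illustration, take $p=0.1$. Every code with $P_{\max}\le e^{-0.093n}$ is decoded to within a constant factor of ML at each fixed $\beta>\frac12$. At $\beta=\frac14$, on the other hand, Theorem \ref{hot} holds with $\kappa\approx1.39$.

There is a similar consequence for general channels. Let $E(R)$ be the reliability function at a positive rate below capacity, and let $E^\beta(R)$ be its counterpart under the GLD. After the worse half of the messages is expurgated, Theorems \ref{hot} and \ref{cold} give
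\[
E^\beta(R)\le E(R)/\kappa\quad\text{for }\beta<\tfrac12,\qquad\qquad
E^\beta(R)=E(R)\quad\text{for }\beta>\bar\beta(E(R)).
\]

The decoder behind Theorem \ref{hot} is, in general, not ML. It is a tournament of pairwise tests, with a score that depends jointly on the two competing codewords. This freedom is what allows us to handle all alphabet sizes. The value $\frac12$ enters through a single algebraic identity, eq.\ (\ref{key}) below. We do not know the best $\kappa$ for general channels.

Finally, the assumptions cannot simply be dropped. On the erasure channel, all $\beta>0$ give the same decoder, so some restriction on zero entries is needed. Also, $P_{\max}$ cannot be replaced by $\Pe$ in Theorem \ref{range}. Indeed, fix $\beta<\frac12$, take a code of small positive rate with $\Pe^\beta\le1/M$, and duplicate one codeword. Then both $\Pe$ and $\Pe^\beta$ are of order $1/M$.

\section{Proofs}\label{proofs}

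\subsection{Proof of Theorem \ref{hot}}

Call $g(x,x',y)$ a {\it score} if $g(x',x,y)=-g(x,x',y)$. In particular, $g(x,x,y)=0$. Given a score, let
\[
G_{mm'}(\by)=\sum_ig(x_{mi},x_{m'i},y_i).
\]
By antisymmetry, at most one $m$ has $G_{mm'}(\by)<0$ for all $m'\ne m$. The decoder outputs this $m$ if it exists, and an arbitrary message otherwise. Fix $m$, and define
\[
S=\sum_{m'\ne m}e^{G_{mm'}},\qquad f=\min\{1,S\},\qquad\chi=\calI\{S<1\},\qquad F=\bE_m\{f\}.
\]
An error implies $S\ge1$, so the error probability given $m$ is at most $F$. For the score $g_0=\beta\lambda$, we have $S=S_m$, and so $F\le2\Pem^\beta$. We shall deform $g_0$, independently of the code and of $m$, so that $\ln(1/F)$ grows by a fixed factor.

\medskip\noindent{\it Step 1: an inequality along a line.}
Fix a line in direction $i$, and let $x=x_{mi}$. As a function of $y=y_i$,
\begin{equation}\label{Sline}
S(y)=\sum_{x'}b(x')e^{g(x,x',y)}
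\end{equation}
for some coefficients $b(x')\ge0$. Since $\chi$ is a non--increasing function of $S$, symmetrization in $(y,y')$ gives
\[
\sum_{y,y'}\sqrt{W(y|x)W(y'|x)}\,\chi(y)[S(y)-S(y')]\le0 .
\]
Equivalently,
\begin{equation}\label{local}
\sum_yW(y|x)\chi(y)\sum_{x'}b(x')e^{g(x,x',y)}k_g(x,x',y)\le0,
\end{equation}
where
\[
k_g(x,x',y)=\sum_{y'}\sqrt{\frac{W(y'|x)}{W(y|x)}}\left[1-e^{g(x,x',y')-g(x,x',y)}\right].
\]
Write $r_x=W(y'|x)/W(y|x)$. Then $k_{g_0}(x,x',y)=\sum_{y'}(r_x^{1/2}-r_x^{1/2-\beta}r_{x'}^\beta)$, and therefore
\begin{equation}\label{key}
k_{g_0}(x,x',y)+k_{g_0}(x',x,y)=\sum_{y'}\left(r_x^\beta-r_{x'}^\beta\right)\left(r_x^{1/2-\beta}-r_{x'}^{1/2-\beta}\right).
\end{equation}
As $0<\beta<\frac12$, every term is non--negative. If $x\ne x'$, then some term is positive, for otherwise the two rows would be proportional, hence equal. So (\ref{key}) is at least $4c$ for all $x\ne x'$ and all $y$, with some $c>0$. Define the scores
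\[
a(x,x',y)=\tfrac12[k_{g_0}(x,x',y)-k_{g_0}(x',x,y)],\qquad g_t=g_0+ta .
\]
We have $a\le k_{g_0}-2c$ for $x\ne x'$, and $a=k_{g_t}=0$ for $x=x'$. By continuity, there is $t_0>0$ such that
\begin{equation}\label{abound}
a(x,x',y)\le k_{g_t}(x,x',y)-c\,\calI\{x\ne x'\},\qquad0\le t\le t_0 .
\end{equation}

Let $F(t)>0$ correspond to $g_t$. Each $S(\by)$ is analytic in $t$, so $F$ is Lipschitz on $[0,t_0]$, and for all but finitely many $t$,
\[
F'(t)=\sum_i\bE_m\Big\{\chi\sum_{m'\ne m}e^{G_{mm'}}a(x_{mi},x_{m'i},Y_i)\Big\}.
\]
Substituting (\ref{abound}), and applying (\ref{local}) to every line, we get
\begin{equation}\label{deriv}
F'(t)\le-cN(t),\qquad N(t)=\bE_m\Big\{\chi\sum_{m'\ne m}e^{G_{mm'}}d_{\rm H}(\bx_m,\bx_{m'})\Big\}.
\end{equation}

\medskip\noindent{\it Step 2: a lower bound to $N$.}
Let $\Gamma$ be the maximum of $|g_t|$ over its arguments and over $t\in[0,t_0]$. We start from the identity
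\begin{equation}\label{split}
F\ln\frac1F=\Ent(f)+\bE_m\Big\{\chi S\ln\frac1S\Big\}.
\end{equation}
For every $m'\ne m$, we have $\ln(1/S)\le-G_{mm'}\le\Gamma d_{\rm H}(\bx_m,\bx_{m'})$. Thus, the last term of (\ref{split}) is at most $\Gamma N$.

For the first term, consider a line as in (\ref{Sline}). A non--negative function on the line is at most $1/\omega$ times its mean, so its entropy is at most $L$ times its mean. By subadditivity, $\Ent_i(f)\le L(\max f-\min f)$. Let $y_0$ minimize $S$ on the line. If $S(y_0)\ge1$, then $f$ is constant. Otherwise, $\chi(y_0)=1$, and
\[
\max f-\min f\le e^{2\Gamma}\sum_{x'\ne x}b(x')e^{g_t(x,x',y_0)}
\le\frac{e^{2\Gamma}}{\omega}\sum_yW(y|x)\chi(y)\sum_{x'\ne x}b(x')e^{g_t(x,x',y)} .
\]
By (\ref{tensor}), $\Ent(f)\le Le^{2\Gamma}N/\omega$. Hence $F\ln(1/F)\le CN$, with $C=\Gamma+Le^{2\Gamma}/\omega$.

Combining this with (\ref{deriv}), we see that $u=\ln(1/F)$ satisfies $u'\ge(c/C)u$ almost everywhere. Therefore, $F(t_0)\le F(0)^\kappa$ with $\kappa=e^{ct_0/C}>1$. This proves the general statement.

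\medskip\noindent{\it Step 3: the BSC.}
We now use the scores $g_t=t\lambda$, $\beta\le t\le\frac12$. Any ML decoder errs only when $S\ge1$. On a line, $S=b_0+b_1e^{t\lambda}$, where $\lambda$ stands for $\lambda(x,x',y)$ with $x'\ne x$. It is negative at $y=x$, positive at $y=x'$, and its moment generating function is $e^{-d(t)}$. Define
\[
J_i=\sum_yW(y|x)\chi(y)b_1e^{t\lambda}(-\lambda),
\]
so that $-F'=\sum_i\bE_m\{J_i\}$ for almost all $t$.

If $\chi\equiv0$ on the line, then $J_i=\Ent_i(f)=0$. Otherwise, $\chi=1$ at $y=x$. Replacing $\chi$ by 1 can then only add a negative term, and so $J_i\ge b_1e^{-d(t)}d'(t)$. Moreover, $f$ is a convex combination of $S$ and a constant, because the line has two points. Hence, for $t<\frac12$, where $d'(t)>0$,
\[
\Ent_i(f)\le b_1\Ent(e^{t\lambda})=b_1e^{-d(t)}[d(t)-td'(t)]\le\left[\frac{d(t)}{d'(t)}-t\right]J_i .
\]
Since $\ln(1/S)\le-G_{mm'}$, the last term of (\ref{split}) is at most $-tF'$. Thus, (\ref{tensor}) and (\ref{split}) yield $F\ln(1/F)\le-F'd(t)/d'(t)$. This says that $u(t)/d(t)$ is non--decreasing, and so $F(\frac12)\le F(\beta)^{d(1/2)/d(\beta)}$.

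For two complementary codewords, $\Pem^\beta\le e^{-nd(\beta)}$, whereas any decoder has maximal error probability at least $e^{-nd(1/2)-o(n)}$ (see (\ref{pairlb}) below). So $\kappa$ cannot be increased. $\Box$

\subsection{Proof of Theorem \ref{cold}}

Let $w_1(\by)\ge w_2(\by)\ge\cdots$ be the ordered likelihoods, and define
\[
Z(\by)=\sum_{k\ge2}w_k^\beta(\by),\qquad A=\sum_{\by}w_1^{1-\beta}(\by)Z(\by),\qquad B=\sum_{\by}Z^{1/\beta}(\by).
\]
For a line $\ell$, let $B(\ell)$ be the part of the last sum that comes from $\ell$. We have
\[
M\Pe=\sum_{\by}\sum_{k\ge2}w_k\ge\sum_{\by}w_2 .
\]
Bounding $S_m/(1+S_m)$ by $S_m$ for $m=\hm$, and by 1 for all other $m$, gives $M\Pe^\beta\le A+M\Pe$. It therefore suffices to prove that $B\le K_1\sum_{\by}w_2$ and that $A\le K_2B$. We may assume that $n$ exceeds any fixed $n_0$, since $\Pe\ge\omega^n/2$ for every code. Note that along a line, each $W_m$, and hence each $w_k$, varies by a factor of at most $1/\omega$.

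\medskip\noindent{\it Step 1: $B\le K_1\sum w_2$.}
Define the measures
\[
h_m(\by)=\calI\{m\ne\hm(\by)\}\,W_m^\beta(\by)Z^\rho(\by).
\]
Their sum over $m$ is $Z^{1/\beta}$, so their total mass is $B$. Now, $h_m$ lives on the error set of $m$, whose $W_m$--probability is at most $e^{-nE}$. After normalization, its divergence from $W_m$ is thus at least $nE$. Apply (\ref{tensor}) to $h_m/W_m$ under $W_m$, and sum over $m$:
\begin{equation}\label{han}
nEB\le\sum_{i=1}^n\ \sum_{\ell\text{ in direction }i}J(\ell),\qquad
J(\ell)=\sum_mh_m(\ell)\,D\big(h_m(\cdot|\ell)\,\big\|\,W(\cdot|x_{mi})\big).
\end{equation}
Here, $h_m(\cdot|\ell)$ is the conditional distribution of $y_i$ on $\ell$. Each of these divergences is at most $L$.

Fix $0<\epsilon<1/|\calY|$, and call $\ell$ {\it diffuse} if $w_2^\beta\le\epsilon Z$ at all of its points. If $\ell$ is not diffuse, then $Z^{1/\beta}\le\omega^{-2}\epsilon^{-1/\beta}w_2$ at all of its points, and so
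\begin{equation}\label{nondiff}
J(\ell)\le LB(\ell)\le L\omega^{-2}\epsilon^{-1/\beta}\sum_{\by\in\ell}w_2(\by).
\end{equation}

Suppose that $\ell$ is diffuse. Let ${\cal M}$ be the set of ML decisions made on $\ell$, so that $|{\cal M}|\le|\calY|$. At each point of $\ell$, the messages in ${\cal M}\setminus\{\hm\}$ contribute at most $|\calY|\epsilon Z$ to $Z$. This has two consequences. First, the messages in ${\cal M}$ contribute at most $L|\calY|\epsilon B(\ell)$ to $J(\ell)$. Second, $Z^\circ=\sum_{m\notin{\cal M}}W_m^\beta$ satisfies $(1-|\calY|\epsilon)Z\le Z^\circ\le Z$ on $\ell$. Define a distribution on $\calX$ by
\[
\pi(x)\propto\sum_{m\notin{\cal M}:\ x_{mi}=x}\ \prod_{j\ne i}W^\beta(y_j|x_{mj}).
\]
On $\ell$, we have $Z^\circ\propto\sum_x\pi(x)W^\beta(y_i|x)$. For $m\notin{\cal M}$, the distribution $h_m(\cdot|\ell)$ depends on $m$ only through $x_{mi}$. The joint distribution of $(x_{mi},y_i)$ induced by these messages is proportional to $\pi(x)W^\beta(y_i|x)Z^\rho$. Its ratio to $\mu_\pi$ of (\ref{mupi}) therefore lies between $(1-|\calY|\epsilon)^{\rho}$ and $(1-|\calY|\epsilon)^{-\rho}$. The conditional divergence from $W$ is a uniformly continuous function of the joint distribution, and at $\mu_\pi$ it is at most $\Ed(\beta)$. It follows that
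\begin{equation}\label{diff}
J(\ell)\le[\Ed(\beta)+\eta(\epsilon)]B(\ell),
\end{equation}
where $\eta(\epsilon)\ge0$ depends only on $W$, $\beta$ and $\epsilon$, and tends to zero with $\epsilon$.

The lines in any one direction partition $\calY^n$. So (\ref{han})--(\ref{diff}) give
\[
[E-\Ed(\beta)-\eta(\epsilon)]\,B\le L\omega^{-2}\epsilon^{-1/\beta}\sum_{\by}w_2(\by).
\]
It remains to choose $\epsilon$ so small that the bracket is positive.

\medskip\noindent{\it Step 2: $A\le K_2B$.}
Let $T_{mm'}$ be the joint type of $(\bx_m,\bx_{m'})$, $m\ne m'$. We recall the two--codeword bound of \cite{SGB}. Under the distribution proportional to $W_m^{1-s}W_{m'}^s$, with $s$ minimizing $\psi_{T_{mm'}}$, the log--likelihood ratio has zero mean and variance at most $nL^2$. By Chebyshev's inequality, for any decoder, the error probabilities given $m$ and given $m'$ sum to at least
\begin{equation}\label{pairlb}
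\sum_{\by}\min\{W_m(\by),W_{m'}(\by)\}\ge\tfrac34\exp\{-n\Psi(T_{mm'})-2L\sqrt n\}.
\end{equation}
Fix $E'\in(\Ep(\beta),E)$. For $n\ge n_0$, all pairs then have $\Psi(T_{mm'})\ge E'$. On the compact set $\{T:\Psi(T)\ge E'\}$, the function $\psi_T'(\beta)$ is positive, by the definition of $\Ep$. Hence there is $c>0$ such that $\psi_{T_{mm'}}'(\beta)\ge c$ for all pairs.

Consider the measure
\[
\nu(m,\by)=\calI\{m\ne\hm(\by)\}\,W_{\hm(\by)}^{1-\beta}(\by)W_m^\beta(\by),
\]
whose total mass is $A$, and the functions
\[
\lambda_i=\lambda(x_{\hm i},x_{mi},y_i),\qquad\bar\lambda_i=\psi_{x_{\hm i}x_{mi}}'(\beta).
\]
Both are bounded by $L$ in absolute value. On the support of $\nu$, we have $\sum_i\lambda_i\le0$, as $\hm$ is the ML decision, and $\sum_i\bar\lambda_i\ge nc$. Therefore,
\begin{equation}\label{ibp}
ncA\le\sum_{i=1}^n\sum_{m,\by}\nu(m,\by)(\bar\lambda_i-\lambda_i).
\end{equation}

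Split the $i$--th term into lines in direction $i$. If $\hm$ is constant on $\ell$, then given $m$, the symbol $y_i$ has distribution proportional to $W^{1-\beta}(\cdot|x_{\hm i})W^\beta(\cdot|x_{mi})$. The mean of $\lambda_i$ is then $\bar\lambda_i$, and the line contributes zero. If $\hm$ is not constant on $\ell$, then for each $\by\in\ell$ there is $\by'\in\ell$ with $m'=\hm(\by')\ne\hm(\by)$, and
\[
w_1(\by)\le W_{m'}(\by')/\omega\le W_{m'}(\by)/\omega^2\le w_2(\by)/\omega^2 .
\]
Since $w_2^\beta\le Z$, we get $w_1^{1-\beta}Z\le\omega^{-2}Z^{1/\beta}$ on $\ell$, and the line contributes at most $2L\omega^{-2}B(\ell)$. Thus, (\ref{ibp}) gives $cA\le2L\omega^{-2}B$. $\Box$

\subsection{Proof of Theorem \ref{range}}

If $\bar\beta(E)<\beta<1$, then $E^*(\beta)<E$. So Theorem \ref{cold} applies for large $n$, with any exponent between these two numbers. This proves that $\bc\le\bar\beta(E)$.

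\medskip\noindent{\it The bound $\bc\ge\frac12$.}
Fix $\beta<\frac12$. Theorem \ref{hot} gives no gain for messages with $\Pem^\beta$ of order one, so these must be treated separately. Let
\[
\Delta_m=\max_{m'\ne m}\ln\frac{W_{m'}}{W_m},\qquad q_m=\bE_m\big\{\min\{1,e^{\Delta_m}\}\big\}.
\]
We first show that $q_m\le e^{-cn}$ for all $m$ and all large $n$, with some $c>0$.

For large $n$, the codewords are distinct. Let ${\cal A}$ be the ML error set of $m$, and let ${\cal A}^r$ be its Hamming neighborhood of radius $r=\lfloor\delta n\rfloor$. Then $W_m({\cal A}^r)$ is at most $\omega^{-r}W_m({\cal A})$ times the size of a Hamming ball of radius $r$. For a small fixed $\delta>0$ and large $n$, this is at most $e^{-nE/2}$.

Let $\gamma$ be the smallest positive number of the form $\lambda(x,x',y')-\lambda(x,x',y)$. Take $\by\notin{\cal A}^r$ and $m'\ne m$. There must be more than $r$ coordinates at which $y_i$ does not maximize $\lambda(x_{mi},x_{m'i},\cdot)$. Otherwise, by changing all of them to maximizers, we would reach a point with $W_{m'}>W_m$, which lies in ${\cal A}$. Changing $r$ of them to maximizers increases $\ln(W_{m'}/W_m)$ by at least $\gamma r$, and leads to a point outside ${\cal A}$. Hence $\Delta_m(\by)\le-\gamma r$, and $q_m\le e^{-nE/2}+e^{-\gamma r}$, as required.

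Now, let ${\cal G}=\{m:\Pem^\beta\le e^{-cn/2}\}$. At every $\by$,
\[
\sum_mW_m-\max_mW_m\le\Big[\sum_{m\in{\cal G}}W_m-\max_{m\in{\cal G}}W_m\Big]+\sum_{m\notin{\cal G}}W_m\min\{1,e^{\Delta_m}\},
\]
where the bracket is zero if ${\cal G}$ is empty. To see this, note that $\min\{1,e^{\Delta_m}\}=1$ for $m\ne\hm$, and that $W_{\hm}e^{\Delta_{\hm}}=w_2\ge\max_{m\in{\cal G}}W_m$ if $\hm\notin{\cal G}$. Summed over $\by$, the bracket is at most the total error probability of the messages in ${\cal G}$ under any decoder. By Theorem \ref{hot},
\[
M\Pe\le\sum_{m\in{\cal G}}(2\Pem^\beta)^\kappa+\sum_{m\notin{\cal G}}e^{-cn}
\le\left[2^\kappa e^{-(\kappa-1)cn/2}+e^{-cn/2}\right]M\Pe^\beta .
\]
Thus, $\Pe^\beta/\Pe$ grows exponentially, and $\bc\ge\frac12$.

\medskip\noindent{\it Attainment of $\frac12$.}
Let $x$ and $x'$ maximize $-\psi_{xx'}(\frac12)$. Take two codewords whose joint type tends to the uniform distribution on $\{(x,x'),(x',x)\}$. Both $P_{\max}$ and $\Pe^{1/2}$ are at most $e^{n\psi_{xx'}(1/2)+o(n)}$. By (\ref{pairlb}), $\Pe$ is at least of this exponential order. So $\bc=\frac12$.

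\medskip\noindent{\it Attainment of $\bar\beta(E)$.}
We need the following lemma, which says that codes meeting the sphere--packing bound are as fragile as random ones.

\begin{lemma}\label{fragile}
Let $0<\beta_1<1$, let $P$ not be a point mass, and put $V=V_{P,\beta_1}$ and $D=D(V\|W|P)$. Consider a sequence of constant--composition codes, with compositions $P_n\to P$ and rates tending to $I(P,V)$, such that $\Pe$ has exponent at least $D$. Then for every $\beta<\beta_1$, there is $c>0$ such that $\Pe^\beta\ge e^{-n(D-c)}$ for all large $n$.
\end{lemma}

\noindent{\it Proof.}
By (\ref{tilt}) and the distinctness of the rows, both $D$ and $I(P,V)$ are positive. Let $\mathsf m$ be a uniformly distributed message, and let $\bY^U$ be the output when its codeword is sent over a memoryless channel $U$. We use the standard change of measure: an event concerning $(\mathsf m,\bY)$ whose probability under $U$ is bounded away from zero has probability at least $e^{-nD(U\|W|P)-o(n)}$ under $W$.

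Let $V_\epsilon=(1-\epsilon)V+\epsilon W$, so that $D(V_\epsilon\|W|P)\le(1-\epsilon)D$. By the change of measure, the error probability of $\hm$ tends to zero under $V_\epsilon$. By Fano's inequality, $H(\mathsf m|\bY^{V_\epsilon})=o(n)$. The outputs $\bY^V$ and $\bY^{V_\epsilon}$ can be coupled so that each coordinate differs with probability at most $\epsilon$. Hence
\[
H(\mathsf m|\bY^V)\le n[H_2(\epsilon)+\epsilon\ln|\calY|]+o(n)
\]
for every $\epsilon>0$, that is, $H(\mathsf m|\bY^V)=o(n)$. With $Q=PV$, the divergence of the law of $\bY^V$ from $Q^n$ is therefore
\[
nD(V\|Q|P_n)-I(\mathsf m;\bY^V)=o(n).
\]

Let $U=(1-\epsilon)V+\epsilon Q$. Then $\bY^U$ is obtained from $\bY^V$ by a random operation that preserves $Q^n$, so its law is also at divergence $o(n)$ from $Q^n$. By Marton's inequality \cite{Marton}, a law at divergence $\delta$ from a product law can be coupled with it at expected Hamming distance at most $\sqrt{n\delta/2}$. The function $\Phi(\by)=\ln\sum_mW_m^\beta(\by)$ is $L$--Lipschitz in the Hamming metric. Consequently,
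\[
\bE\{\Phi(\bY^V)\}=\bE\{\Phi(\bY^U)\}+o(n)\ge H(\mathsf m|\bY^U)+\beta\bE\{\ln W_{\mathsf m}(\bY^U)\}+o(n),
\]
where the last step is the Gibbs variational inequality. Also, $H(\mathsf m|\bY^U)\ge\ln M-nI(P_n,U)$. Since $\ln(1+S_m)=\Phi-\beta\ln W_m$, we obtain
\begin{equation}\label{gap}
\frac1n\bE\{\ln[1+S_{\mathsf m}(\bY^V)]\}\ge I(P,V)-I(P,U)-\beta\epsilon\Lambda-o(1),
\end{equation}
where $\Lambda=\sum_{x,y}P(x)[V(y|x)-Q(y)]\ln W(y|x)$. By (\ref{tilt}),
\[
-\frac{{\rm d}I(P,U)}{{\rm d}\epsilon}\bigg|_{\epsilon=0}=\sum_{x,y}P(x)[V(y|x)-Q(y)]\ln\frac{V(y|x)}{Q(y)}=\beta_1\Lambda ,
\]
and the middle expression is positive. So the right--hand side of (\ref{gap}) is $(\beta_1-\beta)\Lambda\epsilon-O(\epsilon^2)-o(1)$, which is bounded below by a positive constant for a small fixed $\epsilon$ and large $n$.

The function $\ln(1+S_m)$ is $2L$--Lipschitz and is uniformly $O(n)$. Hence its mean remains of order $n$ when $V$ is replaced by $V_\eta$, for a small fixed $\eta>0$. It follows that under $V_\eta$, the probability of $\{S_{\mathsf m}\ge1\}$ is bounded away from zero. By the change of measure, $\Pe^\beta\ge e^{-n(1-\eta)D-o(n)}$. $\Box$

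\medskip
Put $\beta_1=\bar\beta(E)$. If $\beta_1=\frac12$, then every sequence under consideration has $\bc=\beta_1$. Otherwise, $E^*(\beta_1)\ge E$ by upper semicontinuity, and there are two cases.

Suppose that $\Ep(\beta_1)\ge E$. Choose $T$ with $\Psi(T)\ge E$ and $s(T)\ge\beta_1$, and take two codewords whose joint type tends to $T$. By the Chernoff bound, $P_{\max}\le e^{-n\Psi(T)+o(n)}$. Let $\beta<s(T)$. Under the distribution proportional to $W_1S_1=W_1^{1-\beta}W_2^\beta$, the probability of $\{S_1<1\}$ tends to one, because $\psi_T'(\beta)<0$. Therefore, $P_{{\rm e}|1}^\beta\ge e^{n\psi_T(\beta)-o(n)}$. As $\psi_T(\beta)>-\Psi(T)$, we conclude that $\bc\ge s(T)\ge\beta_1$.

Suppose that $\Ed(\beta_1)\ge E$. Choose $P$ such that $D=D(V\|W|P)\ge E$, where $V=V_{P,\beta_1}$, and let $R=I(P,V)$. Then $P$ is not a point mass. By the random coding theorem \cite[Theorem 10.2]{CK} and expurgation, there are constant--composition codes, with $P_n\to P$ and rates tending to $R$, for which $P_{\max}$ has exponent at least
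\[
\min_U\big\{D(U\|W|P)+\max\{0,I(P,U)-R\}\big\}\ge\min_U\big\{D(U\|W|P)+\rho[I(P,U)-R]\big\}=D .
\]
Here we used $\rho=1/\beta_1-1\le1$. By Lemma \ref{fragile}, these codes have $\bc\ge\beta_1$. $\Box$

\subsection{Proof of Corollary \ref{bsc}}

The BSC is pairwise reversible, so $E^*=\Ed$ on $(\frac12,1)$. The uniform $P$ gives the value $D_2(p_\beta\|p)$, and we must show that no other $P$ gives more.

Use the alphabets $\{\pm1\}$, and write $W(y|x)\propto e^{\theta xy}$, $\theta>0$. In (\ref{tilt}), write $Q(y)\propto e^{\phi y}$, where by symmetry we may assume $\phi\ge0$. Put $u=\beta\theta$, $v=(1-\beta)\phi$ and $\alpha=P(+1)$. Then $V(y|x)\propto e^{(u+xv)xy}$. The condition $Q=PV$ reads
\[
\tanh\phi=\alpha\tanh(u+v)-(1-\alpha)\tanh(u-v).
\]
It forces $\phi\le u+v$, that is, $\phi\le\theta$, with equality only in the trivial case $\alpha=1$. For $\phi<\theta$, it can be rewritten as
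\[
\frac{\alpha\sinh[\beta(\theta-\phi)]}{\cosh(u+v)}=\frac{(1-\alpha)\sinh[\beta(\theta+\phi)]}{\cosh(u-v)} .
\]
Since $\sinh(z)/z$ is increasing for $z>0$, this implies
\begin{equation}\label{balance}
\frac{\alpha(\theta-\phi)}{\cosh(u+v)}\ge\frac{(1-\alpha)(\theta+\phi)}{\cosh(u-v)} .
\end{equation}

Let $\delta(z)$ be the divergence of the distribution proportional to $e^{zy}$ from the one proportional to $e^{\theta y}$. Then $-\delta'(z)=(\theta-z)/\cosh^2z$. Bounding the factor $\theta-z$ by its value at an endpoint, and integrating, we find
\[
\delta(u)-\delta(u+v)\ge\frac{(1-\beta)(\theta-\phi)\sinh v}{\cosh u\,\cosh(u+v)},\qquad
\delta(u-v)-\delta(u)\le\frac{(1-\beta)(\theta+\phi)\sinh v}{\cosh u\,\cosh(u-v)} .
\]
Together with (\ref{balance}), these give
\[
D(V\|W|P)=\alpha\delta(u+v)+(1-\alpha)\delta(u-v)\le\delta(u)=D_2(p_\beta\|p),
\]
as claimed.

If $R\le\ln2-H_2(p_{1/2})$, then $E_{\rm r}(R)\ge D_2(p_{1/2}\|p)$. Thus, $\bar\beta(E_{\rm r}(R))=\frac12$, and Theorem \ref{range} gives $\bc=\frac12$.

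Otherwise, $R=\ln2-H_2(p_{\beta_1})$ and $E_{\rm r}(R)=D_2(p_{\beta_1}\|p)$ for some $\beta_1\in(\frac12,1)$, and Theorem \ref{range} gives $\bc\le\beta_1$. For the reverse inequality, pass to the largest constant--composition subcodes. Their compositions tend to the uniform one. Indeed, for any other limit point $P$, a BSC $U$ with crossover probability slightly below $p_{\beta_1}$ would satisfy $I(P,U)<R$. Fano's inequality and the change of measure would then bound the exponent by $D(U\|W|P)<E_{\rm r}(R)$, a contradiction. Lemma \ref{fragile} therefore applies to the subcodes. Deleting codewords can only decrease $S_m$, so $\Pe^\beta$ of the full code is at least $1/(n+1)$ times that of the subcode. Hence $\Pe^\beta/\Pe$ grows exponentially for every $\beta<\beta_1$, and $\bc=\beta_1$. $\Box$

\begin{thebibliography}{99}

\bibitem{BHKRS} A.~Bhatt, J.-T.~Huang, Y.-H.~Kim, J.~J.~Ryu, and P.~Sen, ``Variations on a theme by Liu, Cuff, and Verd\'u: the power of posterior sampling,'' {\it Proc.\ IEEE Information Theory Workshop}, 2018.

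\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, {\it Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, {\it Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.

\bibitem{LCV} J.~Liu, P.~Cuff, and S.~Verd\'u, ``On $\alpha$--decodability and $\alpha$--likelihood decoder,'' {\it Proc.\ 55th Allerton Conference}, 2017.

\bibitem{Marton} K.~Marton, ``A simple proof of the blowing--up lemma,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~32, 1986.

\bibitem{rem} N.~Merhav, ``Relations between random coding exponents and the statistical physics of random codes,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~55, 2009.

\bibitem{gld} N.~Merhav, ``The generalized stochastic likelihood decoder: random coding and expurgated bounds,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~63, 2017.

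\bibitem{dual} N.~Merhav, ``A Lagrange--dual lower bound to the error exponent function of the typical random code,'' arXiv preprint, August 2019; journal version in {\it IEEE Trans.\ Inform.\ Theory}, vol.~66, 2020.

\bibitem{MCY} H.~K.~Miyamoto, R.~Combes, and S.~Yang, ``Mismatched exponents for deterministic and randomised noise--guessing decoding,'' arXiv:2606.26954, 2026.

\bibitem{MG} F.~Molina and A.~Guill\'en i F\`abregas, ``Mismatch capacity under stochastic decoding,'' arXiv:2604.17964, 2026.

\bibitem{Nak} B.~Nakibo\u{g}lu, ``The Augustin capacity and center,'' {\it Problems of Information Transmission}, vol.~55, 2019.

\bibitem{Rujan} P.~Ruj\'an, ``Finite temperature error--correcting codes,'' {\it Phys.\ Rev.\ Lett.}, vol.~70, 1993.

\bibitem{SMF} J.~Scarlett, A.~Martinez, and A.~Guill\'en i F\`abregas, ``The likelihood decoder: error exponents and mismatch,'' {\it Proc.\ ISIT}, 2015.

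\bibitem{SV} S.~Shamai and S.~Verd\'u, ``The empirical distribution of good codes,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~43, 1997.

\bibitem{SGB} C.~E.~Shannon, R.~G.~Gallager, and E.~R.~Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels,'' Parts I and II, {\it Information and Control}, vol.~10, 1967.

\bibitem{TZ} J.-P.~Tillich and G.~Z\'emor, ``Discrete isoperimetric inequalities and the probability of a decoding error,'' {\it Combinatorics, Probability and Computing}, vol.~9, 2000.

\bibitem{YAG} M.~H.~Yassaee, M.~R.~Aref, and A.~Gohari, ``A technique for deriving one--shot achievability results in network information theory,'' {\it Proc.\ ISIT}, 2013.

\end{thebibliography}

\end{document}
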